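# The law of the spontaneous mean potential determines a noisy Hodgkin–Huxley network

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble measurement reduces the activity of many neurons to one signal. We ask what such a signal conveys about the network that produced it. We consider finite networks of conductance-based neurons with first-order gating kinetics, connected by gap junctions and chemical synapses and driven by independent white-noise currents. The measurement is a weighted sum of all the membrane potentials, with unknown nonzero weights.

Under explicit conditions on the channels, which the Hodgkin–Huxley channels satisfy, and a moment condition on the initial state, we prove that the probability law of this signal on any initial time interval determines the whole model among all networks satisfying the same conditions. It determines the number of neurons, the noise intensities, the gating kinetics, the ionic currents and both kinds of synapses, up to relabelling and an affine change of each variable. No stimulation is used, and the wiring need not be generic. For networks of FitzHugh–Nagumo or Hindmarsh–Rose oscillators, the same method determines the number of units, the noise intensities and the coupling matrix. These are uniqueness theorems: we do not bound the amount of data needed for a reconstruction.

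## Author Summary

Averaging over a population seems to erase its individual members. For identical noise-free cells moving in perfect synchrony this is true, since the average says nothing about their number or connections. We show that it is false for a standard class of noisy nonlinear neuron models. Independent noise keeps the cells at slightly different voltages, and nonlinear ion channels imprint these differences on the fluctuations of the average. Within the class, the exact statistics of those fluctuations determine every cell and every connection, up to labels, scales and offsets.

## Introduction

Many recordings of neuronal activity are averages over populations. Tabareau, Slotine and Pham [1] studied such averages in diffusively coupled networks of noisy nonlinear units. They argued that, in a large and strongly synchronized network, the spatial mean stays close to the trajectory of a single noise-free unit. They ended by asking what an ensemble measurement actually says about the underlying dynamics, and whether its interpretation presupposes synchronization.

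In this article we answer that question, at the level of exact statistics, for a class of biophysical networks specified by hypotheses (H1)–(H4) below. The law of the spontaneous mean potential determines the equations of the network, up to relabelling and affine changes of the individual variables. This holds whether or not the neurons are synchronized. It includes networks of identical neurons on highly symmetric graphs, where the mean treats all the neurons alike.

Earlier work recovers partial information from a few signals, or more complete information from richer data. Sparse or averaged measurements give the Laplacian spectrum of a network of known identical units [2]. An average synaptic field gives the in-degree distribution, within a mean-field approximation [3]. Many transients of a few units give the size of a network [4]. Noise correlations reveal connectivity when all the units are recorded [5, 6].

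Exact uniqueness theorems are known for deterministic networks whose inputs can be chosen [7, 8, 9], and identifiability has been analysed for Hodgkin–Huxley models under voltage clamp [10]. For partially observed stochastic differential equations, Browning et al. [11] give an exact analysis of linear systems and of some two-dimensional nonlinear ones. We know of no earlier uniqueness theorem for a conductance-based network observed through one spontaneous signal.

Our proof borrows several ideas. Taking commutators of the generator and the observation comes from the estimation algebras of nonlinear filtering [12]. Locating hidden units through complex singularities is due to Fefferman [8]. The last part of the argument is modelled on the uniqueness of minimal realizations [13] and on Livšic's use of periodic orbits [14]. The new steps extract the individual voltages from the law of their sum, and then obtain from that law the outcome of a virtual voltage-clamp experiment on all the neurons at once.

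## Results

### General analytical result

Consider $n$ neurons with membrane potentials $v_1,\dots,v_n$, and finitely many gating variables $w_k\in[0,1]$. Gate $k$ is driven by one neuron $j(k)$, and we call it a gate *of* that neuron. The dynamics are

$$
dv_i=b_i(v,w)\,dt+\sigma_i\,dW_i,\qquad b_i=A_i(w)-C_i(w)\,v_i+\sum_{j\ne i}K_{ij}v_j, \tag{1}
$$

$$
\dot w_k=\alpha_k(v_{j(k)})\,(1-w_k)-\beta_k(v_{j(k)})\,w_k . \tag{2}
$$

The $W_i$ are independent Wiener processes, $A_i$ and $C_i$ are real polynomials, and the $K_{ij}$ are arbitrary real numbers. This form includes leak and bias currents, ionic currents such as $\bar g\,\mathrm m^3\mathrm h\,(E-v_i)$, and gap-junction currents $K_{ij}(v_j-v_i)$. It also includes chemical synapses $\bar g\,w_k(E-v_i)$ with $j(k)\ne i$. The measured signal is

$$
y(t)=a_0+\sum_i a_iv_i(t). \tag{3}
$$

Let $\mathcal R$ be the class of functions without real poles that have the form

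$$
\frac{\sum_l p_l(v)\,e^{\kappa_lv}}{\sum_l c_l\,e^{\kappa'_lv}},
$$

with finite sums, real polynomials $p_l$ and real constants. It contains the usual exponential, sigmoidal and linear-over-exponential rate functions. We make four hypotheses.

**(H1)** Each monomial of $A_i$ or $C_i$ involves the gates of at most one neuron. Every gate occurs in some $b_i$.

**(H2)** The rates $\alpha_k,\beta_k$ are positive on the real line and belong to $\mathcal R$, and every gate has a nonconstant rate. For each neuron, the list $\rho_1,\dots,\rho_m$ of the nonconstant rates of its gates is independent in the following sense: if $p_0+\sum_l p_l\rho_l=0$ with polynomials $p_l$, then all the $p_l$ vanish.

**(H3)** Each neuron $i$ has a gate that occurs in $C_i$ and in no $b_j$ with $j\neq i$. Both rates of this gate are nonconstant, and at least one has a pole in the complex plane.

**(H4)** For all $i$, $\sigma_i>0$ and $a_i\ne0$. The initial state $x(0)=(v(0),w(0))$ is independent of the noises, and $\mathbb E\,e^{L|x(0)|}<\infty$ for every $L$.

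Hypothesis (H2) excludes redundant gates within one neuron. It does not compare different neurons, which may be identical. Hypothesis (H3) asks that each neuron have a suitable voltage-gated channel of its own.

Call two networks *equivalent* if renumbering the neurons and gates, and making an invertible affine change of each variable separately, transforms equations (1)–(3) of one into those of the other, up to the signs of the $W_i$. No measurement of $y$ can detect such a change.

**Theorem 1.** *Let two networks of the form (1)–(3) satisfy (H1)–(H4). Their sizes, kinetics, connections, noise intensities, weights and initial laws may all differ. If their signals have the same law on $[0,T]$ for some $T>0$, then the networks are equivalent.*

If both signals are spatial means, the change of each voltage is a translation. The coefficients $K_{ij}$ and the intensities $\sigma_i$ are then determined exactly, up to the numbering of the neurons. The proof is given in **Methods**.

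### Networks of Hodgkin–Huxley neurons

With $v$ measured as depolarization from rest, the rates of [15] are

$$
\alpha_{\mathrm m}=\frac{0.1\,(25-v)}{e^{(25-v)/10}-1},\qquad
\alpha_{\mathrm n}=\frac{0.01\,(10-v)}{e^{(10-v)/10}-1},\qquad
\beta_{\mathrm h}=\frac1{e^{(30-v)/10}+1},
$$

$$
\beta_{\mathrm m}=4e^{-v/18},\qquad \beta_{\mathrm n}=0.125\,e^{-v/80},\qquad \alpha_{\mathrm h}=0.07\,e^{-v/20}.
$$

Give every neuron positive sodium and potassium conductances. Give each neuron that makes chemical synapses one synaptic gate of the kind used in [16], with a constant closing rate and an opening rate $\alpha_{\mathrm s}=c/(1+e^{-(v-\theta)/\kappa})$. Assume that $\theta\notin\{10,25,30\}$.

The functions $\alpha_{\mathrm n},\alpha_{\mathrm m},\beta_{\mathrm h},\alpha_{\mathrm s}$ each have infinitely many poles, lying on the distinct lines $\operatorname{Re}v=10,25,30,\theta$. In a relation with polynomial coefficients, their coefficients must therefore vanish. The other three rates and the constant $1$ are exponentials with distinct exponents, so their coefficients vanish too. Thus (H2) holds. Hypothesis (H1) is immediate, and the potassium gate gives (H3).

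Under (H4), Theorem 1 therefore applies to these networks for every pattern and strength of electrical and chemical connections.

### Networks of FitzHugh–Nagumo and Hindmarsh–Rose oscillators

The two neuron models used in [1] have the form

$$
dv_i=\Big(f_i(v_i)+c_i\cdot w_i+\sum_{j\ne i}K_{ij}v_j\Big)dt+\sigma_i\,dW_i,\qquad
\dot w_i=\gamma_i(v_i)+M_iw_i . \tag{4}
$$

Here $f_i$ is a cubic with negative leading coefficient, and $w_i$ is a vector of recovery variables. The vector $c_i$ and the matrix $M_i$ are constant, and $\gamma_i$ is polynomial of degree at most two. The diagonal part of a diffusive coupling is included in $f_i$.

**Theorem 2.** *Let two networks of the form (4), with signals (3), satisfy (H4). If their signals have the same law on $[0,T]$ for some $T>0$, then they have the same number of units. After renumbering and an invertible affine change of each voltage, they have the same $a_i$, $\sigma_i$, $K_{ij}$ and $f_i''$.*

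Again, for spatial means the changes of voltage are translations.

### Some consequences and limiting cases

**A single recording.** If $y$ is stationary and ergodic, Birkhoff's theorem shows that one infinitely long recording almost surely determines its law. Under the hypotheses of either theorem, that recording then determines the network to the extent stated there.

**Noise is needed.** Take identical noise-free neurons, coupled only by gap junctions and started in the same state. They remain in the same state, so their mean depends neither on $K$ nor on $n$.

**Nonlinearity is needed.** Take identical linear units in a diffusive network that is balanced in the sense of [1]. The couplings cancel when the equations are averaged. The mean then follows the dynamics of one unit with noise intensity $\sigma/\sqrt n$, whatever the connections.

## Discussion

In the models above, an ensemble measurement retains the complete wiring diagram. For conductance-based networks it also retains the biophysics of every cell. Synchronization is not needed for this, and no finite coupling strength destroys it.

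This is compatible with the protective effect described in [1]. Strong coupling can make the mean close to a noise-free trajectory, so that different networks produce very similar signals. Their laws nevertheless remain distinct. The nonlinear effect of the dispersion of the voltages, which appears in [1] as an error term, is what allows the mean to carry information about the connections.

The theorems concern exact laws. The proof uses derivatives of arbitrarily high order and analytic continuation, so it gives no stability estimate and no practical algorithm. We have not treated neurons of weight zero, correlated noise, noise in the gates, instantaneous gates or transmission delays. A natural next question is how the recording time needed to distinguish two networks grows with their coupling strength.

## Methods

### Preliminaries

Rescaling the voltages preserves the hypotheses, so we take all $\sigma_i=1$. We write $x=(v,w)$ and $\partial_i=\partial/\partial v_i$, and denote the drift of $v_i$ by $b_i$ in both models.

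**Moments.** Let $z=v$ in model (1)–(2), where $w$ stays in the unit cube, and let $z=x$ in model (4). The scalar product of $z$ with its drift is at most $L(1+|z|^2)$. In (4), this holds because the quartic terms absorb those of type $v_i^2w_i$.

By Itô's formula, for large $L'$ the process $e^{-L't}(1+|z|^2)^{1/2}$ is at most its initial value plus a continuous martingale with quadratic variation at most $t$. Hence solutions are global, and all exponential moments of $x(t)$ are bounded on bounded time intervals.

**The generator.** Let $G$ be the vector field that moves $w$ at fixed $v$. In model (1)–(2),

$$
G=\sum_j\ \sum_{\rho\text{ a rate of }j}\rho(v_j)\,Y_\rho,\qquad
Y_{\alpha_k}=(1-w_k)\partial_{w_k},\quad Y_{\beta_k}=-w_k\partial_{w_k}.
$$

In both models, put $P_i=\partial_i+b_i$ and $U=\frac12\sum_i(b_i^2+\partial_ib_i)$. The generator is

$$
\mathcal A=\tfrac12\sum_i\partial_i^2+\sum_ib_i\partial_i+G=\tfrac12\sum_iP_i^2+G-U .
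$$

We identify functions with multiplication operators. Then

$$
[\mathcal A,v_i]=P_i,\qquad [[\mathcal A,h],h']=\Gamma(h,h'):=\sum_i\partial_ih\,\partial_ih' .
$$

For $i\ne j$, the commutator $[P_i,P_j]=K_{ji}-K_{ij}$ is a constant. Write $\operatorname{ad}_QQ'=[Q,Q']$ and $D_u=\sum_iu_i\partial_i$. For every constant vector $u$, it follows that

$$
\operatorname{ad}_{u\cdot P}^{\,r}\mathcal A=\operatorname{ad}_{u\cdot P}^{\,r}G-D_u^rU\qquad(r\ge3). \tag{5}
$$

**Densities.** In model (1)–(2), the gates lie in $(0,1)$ for $t>0$. Bracketing the drift $r\ge2$ times with $\partial_j$ gives $\sum_\rho\rho^{(r)}(v_j)Y_\rho$, summed over the rates of neuron $j$. By (H2), these fields and the $\partial_i$ span the tangent space wherever all the gates lie in $(0,1)$. Hörmander's theorem [17] says that, under this bracket condition, distributional solutions of the Fokker–Planck equation are smooth. Thus $x(t)$ has a density for $t>0$.

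In model (4), condition on $x(0)$. The drift of $v$ is then a causal functional of $v$, with almost surely finite square integral on $[0,t]$. The law of the path of $v$ is therefore absolutely continuous with respect to Wiener measure [18, Section 7.2]. Thus $v(t)$ has a density for $t>0$.

### Observable operators

Fix two networks whose signals have the same law on $[0,T]$. We work on the disjoint union of their state spaces. A function or operator is therefore a pair, with one component for each network. In particular, $y$ and $\mathcal A$ now denote pairs. Tildes mark the second network when needed.

For $0<t<T$, let $\mu_t$ be the sum of the laws of the two states at time $t$. For a bounded measurable functional $\Phi$ of paths on $[0,t]$, define a signed measure by

$$
\nu_{t,\Phi}(\phi)=\mathbb E\big[\Phi(y)\,\phi(x(t))\big]-\mathbb E\big[\Phi(\tilde y)\,\phi(\tilde x(t))\big].
$$

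Its total variation measure is at most $\|\Phi\|_\infty\,\mu_t$.

A function is *admissible* if it is polynomial in $w$, with coefficients that are smooth in $v$ and whose derivatives of each order, including zero, grow at most exponentially. Let $\mathcal N$ be the space of admissible functions annihilated by all the $\nu_{t,\Phi}$. Equality of the two laws gives $1\in\mathcal N$.

A differential operator with admissible coefficients is *observable* if it maps $\mathcal N$ into itself. This defines observable functions as a special case. Let $\Sigma$ be the $\sigma$-algebra generated by the observable functions of at most linear growth. A quantity is *readable* if, for each $t\in(0,T)$, it agrees $\mu_t$-almost everywhere with a $\Sigma$-measurable one.

**Lemma 1.**

(a) *Observable operators form an algebra containing $\mathcal A$ and $y$.*

(b) *If $\phi\in\mathcal N$, each signed measure $\phi\,\nu_{t,\Phi}$ vanishes on $\Sigma$. In particular, a readable quantity has the same law in both networks.*

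(c) *An admissible function is observable if it is readable, or if it is a pointwise limit of observable functions with a common bound $Le^{L|x|}$.*

*Proof.* (a) The algebra property is clear. Let $\phi\in\mathcal N$. A functional $\Phi$ of paths on $[0,t]$ is also one on $[0,t+\varepsilon]$, so Itô's formula gives

$$
\int_t^{t+\varepsilon}\nu_{s,\Phi}(\mathcal A\phi)\,ds=\nu_{t+\varepsilon,\Phi}(\phi)-\nu_{t,\Phi}(\phi)=0 .
$$

The integrand is continuous by the moment bounds. Hence $\mathcal A\phi\in\mathcal N$. Multiplying $\Phi$ by truncations of $y(t)$ and passing to the limit gives $y\phi\in\mathcal N$.

(b) Let $h_1,\dots,h_m$ be observable and of at most linear growth. The image of $\phi\,\nu_{t,\Phi}$ under $(h_1,\dots,h_m)$ has all its moments equal to zero, and its total variation has exponential moments of every order. Its Fourier transform is entire with zero Taylor series, so the image is zero. A monotone class argument extends this to $\Sigma$. For the last assertion, take $\phi=\Phi=1$.

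(c) The first case follows from (b), and the second from dominated convergence. ∎

By (a), $X=[\mathcal A,y]=\sum_ia_iP_i$ is observable. Observable functions are stable under $\Gamma$ and under $h\mapsto[X,h]=D_ah$.

### Labelling the neurons

In each model we will establish the following property.

**(S)** *On each state space there is a finite family of distinct nonconstant affine functions, each depending on a single voltage and with every voltage occurring, such that the set $\Xi(x)$ of their values is readable.*

We first show how (S) provides common voltage coordinates. The values are almost surely distinct, because $v(t)$ has a density. By Lemma 1(b), the two families therefore have the same size $N$.

Fix $t_*\in(0,T)$. In the first state space, choose a point $x_*$ of the support of $\mu_{t_*}$ at which the $N$ values are distinct. Surround these values by disjoint bounded open intervals $J_1,\dots,J_N$.

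Consider, in both state spaces, the set where each $J_l$ contains one of the values, and call that value $\xi_l$. This set is a finite disjoint union of open *boxes*, one for each feasible assignment of the functions to the intervals. A box restricts only the voltages.

A *cutoff* is a function

$$
\chi(x)=\prod_{l=1}^N\ \sum_{\xi}\eta_l(\xi(x)),\qquad \eta_l\in C_c^\infty(J_l),
$$

where $\xi$ runs over the family. It is supported in the boxes, and is observable by Lemma 1(c).

Call an operator $Q$ on the boxes *locally observable* if $\chi Q$ is observable for every cutoff $\chi$. These operators form an algebra, since $\chi QQ'=(\chi Q)(\chi'Q')$ whenever $\chi'=1$ near the support of $\chi$. The algebra contains the restrictions of observable operators. It also contains the $\xi_l$, since $\chi\xi_l$ is again a cutoff.

Suppose a locally observable function is constant on each box. A polynomial in it is the indicator $e$ of those boxes where it has the same value as at $x_*$. We may *discard* the other boxes, replacing each cutoff $\chi$ by $e\chi$. Boxes of both networks always remain. Indeed, if $\chi\geq0$ and $\chi(x_*)>0$, then $e\chi$ has positive expectation at time $t_*$ in the first network, and hence in the second.

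**Lemma 2.** *Under (S), the networks have the same number $n$ of neurons. After discarding some boxes, one can renumber the voltages on each box, and replace each by $\pm v_i+\text{const}$, so that $v_1,\dots,v_n$ are locally observable and (3) has the same coefficients on all the boxes. The operators $P_i$ and $R=G-U$ are then locally observable.*

*Proof.* The function $\Gamma(\xi_l,\xi_{l'})$ is constant on each box. It is nonzero exactly when $\xi_l$ and $\xi_{l'}$ depend on the same voltage. Discard boxes until this matrix is the same on all of them. The indices $l$ then fall into the same classes on every box, with one class for each neuron. This proves $n=\tilde n$.

Choose one index $l$ in each class, and take the functions $\xi_l/\Gamma(\xi_l,\xi_l)^{1/2}$ as the new voltages. Then $a_i=\Gamma(y,v_i)$ and $a_0=y-\sum_ia_iv_i$ are locally observable and constant on each box. Discarding makes them common to all the boxes. Finally, $P_i=[\mathcal A,v_i]$ and $R=\mathcal A-\frac12\sum_iP_i^2$. ∎

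Each remaining box thus specifies one of the two networks, written in new voltage coordinates. These coordinates preserve the form of the equations, the hypotheses and the unit noise intensities.

### Proof of the general analytical result

**Step 1: separating the voltages.** We prove (S). Put $C=\sum_ia_i^2C_i$. For every rate $\rho$,

$$
[X,Y_\rho]=-Y_\rho(a\cdot b),\qquad \operatorname{ad}_X^2Y_\rho=Y_\rho(C),\qquad \operatorname{ad}_X^3Y_\rho=0,
$$

where the right-hand sides are functions. Since $U$ is quadratic in $v$, equation (5) and the Leibniz rule give, for $r\ge3$, the observable operators $Z_r=\operatorname{ad}_X^r\mathcal A=\sum_jZ_{j,r}$, with

$$
Z_{j,r}=\frac{d^r}{ds^r}\Big|_{s=0}\ \sum_{\rho}\rho(v_j+a_js)\Big(Y_\rho-s\,Y_\rho(a\cdot b)+\frac{s^2}2\,Y_\rho(C)\Big). \tag{6}
$$

The sum runs over the nonconstant rates of neuron $j$, since constant rates contribute nothing.

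These operators do not differentiate in $v$. By (H1), $Z_{j,r}$ involves only the gates of neuron $j$, so operators with different $j$ commute. The first-order part of $[Z_{r_1},Z_{r_2}]$ is a combination of the $\partial_{w_k}$ with coefficients independent of $w$. Two such vector fields commute. Therefore

$$
h_{\mathbf r}=\big[[Z_{r_1},Z_{r_2}],[Z_{r_3},Z_{r_4}]\big]=\sum_jh^j_{\mathbf r}
$$

is an observable *function*, where $h^j_{\mathbf r}$ is the same bracket of the $Z_{j,r}$.

The class $\mathcal R$ is a ring closed under differentiation, and brackets of first-order operators are linear in their zeroth-order terms. Hence $h^j_{\mathbf r}$ is a finite sum of terms

$$
\psi(v_j)\,\ell(v)\,m(w), \tag{7}
$$

with $\psi\in\mathcal R$, $\ell$ affine and $m$ a monomial.

*For each $j$, some $h^j_{\mathbf r}$ has a pole in the complex variable $v_j$.* By (H2), the functions $s\mapsto s^e\rho(v_j+a_js)$, for $e=0,1,2$ and nonconstant $\rho$, are linearly independent modulo polynomials. Their derivatives of orders $r\ge3$ at $s=0$ therefore form a matrix with a maximal minor that is not identically zero. Cramer's rule applied to (6) expresses each $Y_\rho$ and each $Y_\rho(C)$ as a finite combination of the $Z_{j,r}$. The coefficients are meromorphic functions of $v_j$, so they commute with all these operators.

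Let $k$ be the gate of neuron $j$ given by (H3). Let $\rho$ be a rate of this gate with a pole $\zeta$, and let $\hat\rho$ be its other rate. We have $[Y_\rho,Y_{\hat\rho}]=\pm\partial_{w_k}$, and $Y_{\hat\rho}$ commutes with the fields of all the other gates. Thus

$$
\big[[Z_{j,r},Y_{\hat\rho}],[Y_{\beta_k},Y_{\beta_k}(C)]\big]
=\pm\,a_j^r\,\rho^{(r)}(v_j)\ \partial_{w_k}(w_k\partial_{w_k})^2C . \tag{8}
$$

By (H3), $C$ depends on $w_k$, so the last factor is a nonzero polynomial. The right side therefore has a pole of order greater than $r$ at $\zeta$. The left side is a finite combination of functions $h^j_{(r,r_2,r_3,r_4)}$, with meromorphic coefficients that do not depend on $r$. For large $r$, one of these functions must have a pole at $\zeta$.

*The poles are readable.* Fix $h=h_{\mathbf r}$. We first remove its possible exponential growth. Expand the denominator of $\psi\in\mathcal R$ in a geometric series near $+\infty$, and separately near $-\infty$. At each end, $\psi$ is an exponential polynomial plus a remainder that tends to zero with all its derivatives.

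Hence there is a nonzero real polynomial $p$ such that $p(a_j\partial_j)\psi$ and each of its derivatives are bounded, for every term (7) of $h$ in either network. For $q=p^2$, we have

$$
q(D_a)(\psi\ell)=\ell\,q(a_j\partial_j)\psi+(D_a\ell)\,q'(a_j\partial_j)\psi ,
$$

and $p$ divides both $q$ and $q'$. Thus the observable functions $D_a^rq(D_a)h$, for $r\ge0$, have at most linear growth.

These functions are the derivatives at $s=0$ of the meromorphic function $q(d/ds)\,h(v+sa,w)$, so they determine its poles. A nonzero differential operator with constant coefficients neither creates nor removes a pole. The pole set of $s\mapsto h(v+sa,w)$ is therefore readable.

Let $\Pi_j$ be the set of poles of $h^j_{\mathbf r}$ in $v_j$. For $\zeta\in\Pi_j$, the leading Laurent coefficient of $h^j_{\mathbf r}(v+sa,w)$ at $s=(\zeta-v_j)/a_j$ is a nonzero polynomial in $x$. Since $x(t)$ has a density, almost surely none of these coefficients vanishes, and poles from different neurons do not coincide. The pole set is then

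$$
\bigcup_j\{(\zeta-v_j)/a_j:\ \zeta\in\Pi_j\}.
$$

Take the union of these sets over finitely many $\mathbf r$, chosen so that every neuron of both networks contributes. The imaginary parts of the poles do not depend on $x$. Keep the poles in a fixed horizontal strip, wide enough that every neuron still contributes. There are finitely many, because the poles of a function in $\mathcal R$ are discrete and lie in a vertical strip. Their real parts form a readable set

$$
\Xi(x)=\{(\theta-v_j)/a_j:\ 1\le j\le n,\ \theta\in\Theta_j\},
$$

with each $\Theta_j\subset\mathbb R$ finite and nonempty. This is (S).

**Step 2: a virtual voltage clamp.** Apply Lemma 2. Set $\epsilon_B=1$ for the boxes $B$ of the first network, and $\epsilon_B=-1$ for those of the second. Take a cutoff $\chi\ge0$ with $\chi(x_*)>0$.

For every word $Q$ in the $P_i$ and $R$, the function $\chi\,Q1$ belongs to $\mathcal N$. Apply Lemma 1(b) with $\Phi=1$, and disintegrate $\chi\mu_{t_*}$ with respect to the common coordinates $v$. There are countably many words. We therefore obtain a point $v^0$ and finite nonnegative measures $m_B$ on the gate cubes, not all zero, such that

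$$
\sum_B\epsilon_B\int (Q1)(v^0,w)\,m_B(dw)=0\qquad\text{for every word }Q. \tag{9}
$$

Omit the boxes with $m_B=0$. The empty word shows that boxes of both networks remain.

A *protocol* $\pi=(u_1,t_1,\dots,u_q,t_q)$ starts at voltage $v^0$. At stage $l$, the voltage moves along a straight segment by $u_l\in\mathbb R^n$ while the gates are frozen. It is then held for a time $t_l\geq 0$ while the gates follow (2). Using the equations specified by $B$, on the whole voltage space, define

$$
S_B(\pi,w)=\int_{\text{moves}}b\cdot dv-\int_{\text{holds}}U\,dt ,
$$

where $w$ is the initial state of the gates. Solving the first-order equations generated by $u\cdot P$ and $R$ along their characteristics gives

$$
e^{S_B(\pi,w)}=\big(e^{u_1\cdot P}e^{t_1R}\cdots e^{u_q\cdot P}e^{t_qR}\,1\big)(v^0,w).
$$

This function is jointly real-analytic in $w$ and in all real values of the parameters of $\pi$. Its Taylor coefficients at $\pi=0$ are linear combinations of the $(Q1)(v^0,w)$, with coefficients independent of $B$. The cubes are compact, so (9) and analytic continuation give

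$$
\sum_B\epsilon_B\int e^{S_B(\pi,w)}\,m_B(dw)=0\qquad\text{for every protocol }\pi. \tag{10}
$$

Call $\pi$ *closed* if $\sum_lu_l=0$ and $\sum_lt_l>0$. A closed protocol acts on the gates as an affine contraction, with a fixed point $w^\pi$ that depends analytically on $\pi$. Put $\bar S_B(\pi)=S_B(\pi,w^\pi)$.

Repeating $\pi$ a total of $M$ times gives the value $M\bar S_B(\pi)+O(1)$, uniformly over initial points in the cube. In (10), all the terms from one network have the same sign. Comparing exponential growth rates as $M\to\infty$ gives

$$
\max_{\epsilon_B=1}\bar S_B(\pi)=\max_{\epsilon_{B'}=-1}\bar S_{B'}(\pi).
$$

Thus the product of the finitely many analytic functions $\bar S_B-\bar S_{B'}$ vanishes on the convex set of closed protocols with $q$ stages. One factor must vanish identically. A protocol with $q$ stages is also one with $q+1$ stages, so a single pair $B,B'$ works for every $q$.

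From now on, write the two networks in the coordinates of this pair. They have the same signal (3), and

$$
\bar S(\pi)=\bar{\tilde S}(\pi)\qquad\text{for every closed protocol }\pi. \tag{11}
$$

**Step 3: matching the gates.** Rewrite (2) as $\dot w_k=\lambda_k(v)(\omega_k(v)-w_k)$, where $\lambda_k=\alpha_k+\beta_k$ and $\omega_k=\alpha_k/\lambda_k$ are regarded as functions on $\mathbb R^n$. By (H2), all these functions are nonconstant, and the $\lambda_k$ of one network are pairwise distinct.

Let $w^0=\omega(v^0)$ and $U_0=U(v^0,w^0)$. A protocol with no moves in (11) shows that $U_0=\tilde U_0$. Define

$$
F(v,w)=\int_0^1(v^0-v)\cdot b\big(v+\tau(v^0-v),w\big)\,d\tau-\int_0^\infty\big(U(v^0,w_\tau)-U_0\big)\,d\tau ,
$$

where $w_\tau$ solves (2) at voltage $v^0$, starting from $w$. Each coordinate of $w_\tau-w^0$ is its initial value times a decaying exponential. Hence $F$ is a polynomial in $(v,w)$. Define $\tilde F$ in the same way.

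Run any protocol $\pi$ in both networks, starting from $w^0$ and $\tilde w^0$, and let $(v,w,\tilde w)$ be the final state. Close the protocol by moving straight back to $v^0$ and holding for a time $t$. As $t\to\infty$, the fixed points of the closed protocol tend to $w^0$ and $\tilde w^0$. Adding $tU_0$ to (11) and passing to the limit gives

$$
S(\pi,w^0)+F(v,w)=\tilde S(\pi,\tilde w^0)+\tilde F(v,\tilde w).
$$

Append a short move or a short hold to $\pi$, and differentiate. We obtain

$$
b+\nabla_vF=\tilde b+\nabla_v\tilde F,\qquad GF-U=\tilde G\tilde F-\tilde U. \tag{12}
$$

A final move does not change the gates. Hence (12) holds for every $v$, and for every pair $(w,\tilde w)$ reachable from $(w^0,\tilde w^0)$ by a common protocol.

Say that gates $k$ and $k'$ of the two networks are *matched* if $\tilde\lambda_{k'}=\lambda_k$ and $\tilde\omega_{k'}=c\,\omega_k+d$ for some constants $c,d$. Then $c\neq0$, and the two gates are driven by the same voltage. Each gate has at most one match. Let $\mathcal V$ be the affine space of pairs $(w,\tilde w)$ with $\tilde w_{k'}=c\,w_k+d$ for all matched gates. It contains $(w^0,\tilde w^0)$.

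*The identities (12) hold on all of $\mathbb R^n\times\mathcal V$.* Let $\mathcal I$ be the ideal of polynomials in $(w,\tilde w)$ that vanish at the reachable pairs. Differentiating with respect to the length of a final hold shows that the field $H(v)=G+\tilde G$ preserves $\mathcal I$, for each fixed $v$. So do the brackets of these fields.

The bracket $[H(v),H(v')]$ is a constant field. Its component along a gate $k$ of either network is

$$
\lambda_k(v)\,\lambda_k(v')\,\big(\omega_k(v')-\omega_k(v)\big).
$$

Applying $\operatorname{ad}_{H(v'')}$ to a constant field multiplies this component by $\lambda_k(v'')$. Choose $v''$ so that distinct functions $\lambda_k$ take distinct values there. A polynomial in $\operatorname{ad}_{H(v'')}$ then isolates any group of gates with the same function $\lambda_k$.

Such a group is either a single gate or one gate from each network. For a single gate, we obtain its coordinate direction. For an unmatched pair, varying $v$ and $v'$ gives both coordinate directions. For a matched pair, we obtain $\partial_{w_k}+c\,\partial_{\tilde w_{k'}}$.

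Thus differentiation in every direction of $\mathcal V$ preserves $\mathcal I$. By Taylor's formula at $(w^0,\tilde w^0)$, every element of $\mathcal I$ vanishes on $\mathcal V$. For fixed $v$, both identities in (12) are polynomial, which proves the claim.

*Every gate is matched.* Suppose, by symmetry, that a gate $k$ of the first network is not. The projection of $\mathcal V$ to the variables $w$ is onto, and $w_k$ can be varied alone within $\mathcal V$. Differentiating the second identity in (12) therefore gives, for all $(v,w)$,

$$
\sum_j\ \sum_{\rho\text{ a rate of }j}\rho(v_j)\,\partial_{w_k}Y_\rho F=\partial_{w_k}U .
$$

Fix all the variables except $v_{j(k)}$. By (H2), $\partial_{w_k}Y_\rho F=0$ for each nonconstant rate $\rho$ of neuron $j(k)$.

Take for $\rho$ a nonconstant rate of gate $k$ itself. Then $Y_\rho F$ is independent of $w_k$ and vanishes at $w_k=0$ or at $w_k=1$. Hence $Y_\rho F=0$, and so $\partial_{w_k}F=0$. The first identity in (12) now gives $\partial_{w_k}b=0$, which contradicts (H1).

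**Step 4: matching the currents.** Use the relations $\tilde w_{k'}=c\,w_k+d$ to write the second network in the variables $w$. Then $\tilde G=G$. Put $\Psi=F-\tilde F$. By (12),

$$
\tilde b=b+\nabla_v\Psi,\qquad G\Psi=U-\tilde U .
$$

Both $\Psi$ and $U-\tilde U$ are polynomials. Hypothesis (H2) for the first network therefore gives $Y_\rho\Psi=0$ for every nonconstant rate. Every gate has such a rate, so $\Psi$ depends only on $v$. It follows that $U=\tilde U$, that is,

$$
2\,b\cdot\nabla_v\Psi+|\nabla_v\Psi|^2+\Delta_v\Psi=0 .
$$

Differentiate with respect to the gate $w_k$ of neuron $i$ given by (H3). This yields $(\partial_{w_k}b_i)\,\partial_i\Psi=0$. The first factor is a nonzero polynomial, so $\partial_i\Psi=0$.

This holds for every $i$, and hence $\tilde b=b$. The two networks now have the same drifts, gate equations, noise intensities and signal. They are equivalent. ∎

### FitzHugh–Nagumo and Hindmarsh–Rose oscillators

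We now prove Theorem 2. Write $G=\sum_iG_i$, where $G_i=g_i\cdot\partial_{w_i}$ and $g_i=\gamma_i(v_i)+M_iw_i$. The operator $G_i$ commutes with $P_j$ for $j\neq i$, and

$$
[P_i,G_i]=\gamma_i'\cdot\partial_{w_i}-c_i\cdot g_i,\qquad
\operatorname{ad}_{P_i}^2G_i=\gamma_i''\cdot\partial_{w_i}-2\,c_i\cdot\gamma_i',\qquad
\operatorname{ad}_{P_i}^3G_i=-3\,c_i\cdot\gamma_i'' .
$$

Thus the term $\operatorname{ad}_{u\cdot P}^rG$ in (5) is constant for $r=3$ and zero for $r\ge4$.

**Separating the voltages.** On each state space, the observable function $h=-\operatorname{ad}_X^3\mathcal A$ equals $D_a^3U$ plus a constant. It differs from $\sum_ia_i^3(f_i^2/2)'''(v_i)$ by an affine function of $x$. Completing the cubes gives

$$
h=\sum_i\kappa_i(v_i-\theta_i)^3+\text{an affine function of }x,\qquad \tau_i:=\kappa_ia_i>0 .
$$

Consequently $D_ah=3\sum_i\tau_i(v_i-\theta_i)^2+\text{const}$, and the map

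$$
\tfrac16\Gamma(D_ah,\cdot)=\sum_i\tau_i(v_i-\theta_i)\,\partial_i
$$

preserves observable functions. It has eigenvalue $2\tau_i$ on $(v_i-\theta_i)^2$, and eigenvalue $0$ on constants.

Choose a polynomial that vanishes at $0$ and equals $1/(3\tau)$ at $2\tau$, for every value $\tau=\tau_i$ in either network. Evaluate it at this map and apply the result to $D_ah$. We find that $\sum_i(v_i-\theta_i)^2$ is observable.

Hence $\mathcal E=\sum_i(v_i-\theta_i)\partial_i$ also preserves observable functions. Put $\xi_i=\kappa_i(v_i-\theta_i)$ and $h_r=\sum_i\kappa_i^{-2}\xi_i^r$. We have

$$
\mathcal E(\mathcal E-1)h=6h_3,\qquad \Gamma(h_3,h_r)=3r\,h_{r+1},
$$

so $h_r$ is observable for every $r\ge3$.

By Taylor expansion and Lemma 1(c), the real and imaginary parts of the bounded functions

$$
\sum_i\kappa_i^{-2}\sin^4(\xi_i)\,e^{\mathrm is\xi_i},\qquad s\in\mathbb R,
$$

are observable. They determine the measure $\sum_i\kappa_i^{-2}\sin^4(\xi_i)\,\delta_{\xi_i}$, whose support is almost surely $\{\xi_1,\dots,\xi_n\}$. This proves (S).

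**Reading the connections.** Apply Lemma 2, which gives the equality of the sizes and of the weights. Apply (5) with arbitrary vectors $u$, common to all the boxes. By polarization, every voltage derivative of $U$ of order at least four is locally observable. Among these derivatives are

$$
\partial_i^6U=10\,(f_i''')^2,\qquad \partial_i^5U=10\,f_i'''\,f_i''(v_i),\qquad \partial_i^3\partial_jU=K_{ij}\,f_i'''\quad(j\ne i).
$$

The constant $f_i'''$ is negative on every box, so the first expression determines it. Discard boxes until all the $f_i'''$ are common. The other two expressions then show that $f_i''(0)$ and $K_{ij}$ are locally observable, and we discard boxes until these are common too.

Boxes of both networks remain. Any such pair gives the renumbering and the changes of voltage asserted in Theorem 2. ∎

## References

1. Tabareau N, Slotine JJ, Pham QC (2010) How synchronization protects from noise. PLoS Comput Biol 6: e1000637. arXiv:0801.0011.
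2. Mauroy A, Hendrickx JM (2017) Spectral identification of networks using sparse measurements. SIAM J Appl Dyn Syst 16: 479–513.
3. Burioni R, Casartelli M, di Volo M, Livi R, Vezzani A (2014) Average synaptic activity and neural networks topology: a global inverse problem. Sci Rep 4: 4336.
4. Haehne H, Casadiego J, Peinke J, Timme M (2019) Detecting hidden units and network size from perceptible dynamics. Phys Rev Lett 122: 158301.
5. Ren J, Wang WX, Li B, Lai YC (2010) Noise bridges dynamical correlation and topology in coupled oscillator networks. Phys Rev Lett 104: 058701.
6. Wakhloo AJ, Mizera S (2026) Connectivity from activity in spiking neural networks. arXiv:2611.21592.
7. Albertini F, Sontag ED (1993) For neural networks, function determines form. Neural Networks 6: 975–990.
8. Fefferman C (1994) Reconstructing a neural net from its output. Rev Mat Iberoamericana 10: 507–555.
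9. Vizuete R, Hendrickx JM (2024) Nonlinear network identifiability with full excitations. arXiv:2405.07636.
10. Walch OJ, Eisenberg MC (2016) Parameter identifiability and identifiable combinations in generalized Hodgkin–Huxley models. Neurocomputing 199: 137–143.
11. Browning AP, Chappell MJ, Rahkooy H, Loman TE, Baker RE (2025) Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241.
12. Brockett RW, Clark JMC (1980) The geometry of the conditional density equation. In: Analysis and Optimisation of Stochastic Systems. Academic Press.
13. Sussmann HJ (1977) Existence and uniqueness of minimal realizations of nonlinear systems. Math Systems Theory 10: 263–284.
14. Livšic AN (1972) Cohomology of dynamical systems. Math USSR Izv 6: 1278–1301.
15. Hodgkin AL, Huxley AF (1952) A quantitative description of membrane current and its application to conduction and excitation in nerve. J Physiol 117: 500–544.
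16. Destexhe A, Mainen ZF, Sejnowski TJ (1994) Synthesis of models for excitable membranes, synaptic transmission and neuromodulation using a common kinetic formalism. J Comput Neurosci 1: 195–230.
17. Hörmander L (1967) Hypoelliptic second order differential equations. Acta Math 119: 147–171.
18. Liptser RS, Shiryaev AN (2001) Statistics of Random Processes I, 2nd edition. Springer.
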